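# Synchronization in Oscillator Networks of Arbitrary Size: Counting Generators Instead of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization of sinusoidally coupled oscillators, or of a lossless power grid with fixed voltages, is commonly predicted from the linearized (DC) phase angles. We ask what these angles guarantee when nothing else is known about the network except which nodes generate power. Let $s$ be the largest DC angle across an edge, $h$ the total spread of the DC angles, and $H$ the sum of the squared heights of the generators above the lowest node. Suppose that $s^2(h^2+4)\le1$ and that an explicit number $\rho\le sH/2$ satisfies $\rho+4s\le\pi$. We prove that there is then a synchronized solution that locally minimizes the energy and whose phase differences are within $\rho$ of the linear ones. Size, topology, and weights play no further role. As $s\to0$ the condition becomes $sH<3\pi$. This constant is optimal: just beyond it there are unweighted networks, with any prescribed number of generators, that have no synchronized solution at all. For phase limits below $\pi/2$, we also find the exact worst-case threshold of the linear test on arbitrarily weighted complete graphs with $k$ generators.

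---

Consider $n$ oscillators coupled through a connected undirected graph $G(\mathcal V,\mathcal E,A)$ with weights $a_{ij}>0$ and Laplacian $L$:

$$
M_i\ddot\theta_i+D_i\dot\theta_i=\omega_i-\sum\nolimits_{j}a_{ij}\sin(\theta_i-\theta_j),\qquad M_i\ge0,\quad D_i>0. \tag{1}
$$

This covers the Kuramoto model and the structure-preserving model of a lossless power grid [2]. In a rotating frame we have $\sum_i\omega_i=0$, and the synchronized solutions are the solutions of

$$
\omega_i=\sum\nolimits_j a_{ij}\sin(\theta_i-\theta_j),\qquad i\in\mathcal V. \tag{2}
$$

We call node $i$ a *generator* if $\omega_i>0$, and a *load* otherwise.

Dörfler, Chertkov, and Bullo [1] proposed to decide the solvability of (2) from the DC angles $L^\dagger\omega$, through the single number $\|L^\dagger\omega\|_{\mathcal E,\infty}$, their largest difference across an edge. This discards information that the same linear solve provides, namely how high the generators sit above the rest of the network. What do the DC angles guarantee if this information is kept and the network itself is forgotten?

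One might expect nothing, since every edge contributes a cubic error and the number of edges is unlimited. We show that, in the range specified below, the total error is controlled by the generators alone, however many loads and edges there are.

## Review of Synchronization Conditions

The test of [1] predicts a stable solution with edge angles at most $\gamma<\pi/2$ whenever $\|L^\dagger\omega\|_{\mathcal E,\infty}\le\sin\gamma$. It is established there for acyclic graphs, uniformly weighted complete graphs (following [3]), cycles of length three and four, and special frequencies. The same article gives cyclic counterexamples and conjectures that the true threshold is always a constant close to one.

Later rigorous conditions use more information about the network. Jafarpour and Bullo [4] replace $\sin\gamma$ by a threshold depending on the cutset projection. Their explicit threshold tends to zero as the $\infty$-norm of this projection grows. Hartmann et al. [7] bound the DC error in a weighted Euclidean norm, and Bačić et al. [9] obtain edgewise bounds from the weights and the cycle projection. Dvijotham and Molzahn [10] compute error bounds by convex relaxation. For a given network and winding vector, the existence of a solution with edge angles below $\pi/2$ can be decided exactly, for instance by convex optimization [5–8].

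These methods can be far more accurate than ours on an individual network. To our knowledge, they give no bound in terms of the generators' DC angles that is uniform in the size and the weights, and the corresponding worst case has not been studied.

Our proofs borrow several ideas. Modifying the energy outside the region of interest is a standard device [6, 9]. Our covering lemma is related to comparison principles for monotone flow networks [11]. The pairing of a special function with matching tree-like examples follows the pattern of Burkholder's method for martingales [12]. The "guards" in our examples use the destructive interference of two Josephson junctions [13].

## A Size-Independent Synchronization Condition

Assume $\omega\ne0$. Let $\delta$ be the vector $L^\dagger\omega$, shifted so that $\min_i\delta_i=0$, and let $\mathcal G$ be the set of generators. Define

$$
s=\|L^\dagger\omega\|_{\mathcal E,\infty},\qquad h=\max_i\delta_i,\qquad H=\sum_{g\in\mathcal G}\delta_g^2,\qquad k=|\mathcal G|,
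$$

and

$$
\varepsilon=s^2(h^2+4),\qquad \rho=\Bigl(1+\frac\varepsilon2\Bigr)\frac{sH}{3}. \tag{3}
$$

> **Sync condition (Theorem 1).** If $\varepsilon\le1$ and $\rho+4s\le\pi$, then (1) has a synchronized solution $\theta^*$ that locally minimizes the energy and satisfies
> $$|(\theta_i^*-\theta_j^*)-(\delta_i-\delta_j)|\le\rho\quad\text{for all } i,j\in\mathcal V.$$
> If in addition $s+\rho<\pi/2$, this solution is locally exponentially stable.

**Small-angle perspective.** The highest DC angle occurs at a generator, so $h^2\le H\le kh^2$. If $s\to0$ while $sH$ stays bounded, then $\varepsilon\to0$ and the condition reduces to

$$
\|L^\dagger\omega\|_{\mathcal E,\infty}\sum_{g\in\mathcal G}\delta_g^2<3\pi .
$$

**Load perspective.** Equation (2) is invariant under $(\omega,\theta)\mapsto(-\omega,-\theta)$. One may therefore use instead the squared depths of the nodes with $\omega_i<0$ below the highest node.

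**Random walk perspective.** The following heuristic is not used in the proofs. Between injections, the DC angle seen by a random walk on the network is a martingale. A step of size $x$ incurs a linearization error of about $x^3/6$, which is at most $sx^2/6$. The squared steps of a martingale confined to a range $h$ have expected sum at most $h^2$, however long the walk. One generator should thus displace phases by at most about $sh^2/6$ in either direction.

## Sharpness and Optimal Constants

> **Sharpness (Theorem 3).** For every $k\ge1$ and $T>3\pi$, there are unweighted networks with $k$ generators, arbitrarily small $s$, and $sH\le T$ that have no synchronized solution, stable or unstable.

In particular, no positive threshold on $s$ alone is valid for all networks, even with one generator, unit weights, and no phase limit. A positive threshold is restored once the number of generators and the diameter are bounded.

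For $\gamma\in(0,\pi]$, consider all weighted networks with at most $k$ generators and hop diameter at most $D$. Let $c_\gamma(k,D)$ be the supremum of the numbers $c$ such that, in this class, $s\le c$ guarantees a synchronized local minimum of the energy with edge angles at most $\gamma$. The value $\gamma=\pi$ imposes no phase limit.

> **Optimal constants (Corollary 1).** For every $\gamma\in(0,\pi]$,
> $$c_\gamma(k,D)\sim\Bigl(\frac{3\gamma}{kD^2}\Bigr)^{1/3}\quad\text{as }D\to\infty,\text{ uniformly in }k.$$
> For $\gamma<\pi/2$ and every $k$, the constant $c_\gamma(k,1)$ for complete graphs is the root $c$ of
> $$k\arcsin c-2(k-1)\arctan(c/2)=\gamma .$$

As $\gamma\uparrow\pi/2$, these roots are approximately $1$, $0.94$, $0.68$, and $0.36$ for $k=1,2,10,100$. Thus the test of [1] holds on all weighted complete graphs with one generator, and it can fail with two.

For comparison, take a complete graph with unit weights along a Hamiltonian path and very small weights elsewhere. Its cutset projection has $\infty$-norm close to $n-1$, so the explicit threshold of [4] vanishes as $n\to\infty$. The threshold above does not depend on $n$.

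## Applications in Power Networks

The sync condition is evaluated directly from the output of a DC power flow. For example, suppose that a lossless grid with fixed voltages has at most 30 generators, DC line angles at most $0.25$ rad, and DC spread at most $0.6$ rad. Then $\rho<1.03$, so there is an exponentially stable operating point with all line angles below $1.28$ rad. This holds for any number of load buses and any reactances.

For a fixed set of generator buses, upper bounds on $s$, $h$, and $H$ are convex constraints on the injections. Adding bounds that satisfy the sync condition to a DC dispatch problem makes every feasible dispatch solvable in the nonlinear model (2).

## Discussion and Conclusions

Within the stated range, the worst-case error of the linear model is governed by the generators and their heights, and not by the number of oscillators. Our conditions are sufficient, and their constants are optimal in the worst case. They are not necessary for an individual network, and they say nothing about regions of attraction.

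The extremal networks are very large and have high degrees, so better bounds may hold under a degree constraint. The exact value of $c_\gamma(k,D)$ for fixed $D\ge2$ also remains open.

---

# Supplementary Information

## 1 Introduction

Section 2 proves the sufficient conditions. Section 3 constructs networks on which they cannot be improved and derives the optimal constants.

### 1.1 Preliminaries and Notation

We keep the notation $\delta,s,h,H,k,\mathcal G$, so that $L\delta=\omega\neq0$. The solutions of (2) are the critical points of the energy

$$
E(\theta)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr)-\omega^T\theta .
$$

For $\gamma\in(0,\pi]$, let $\bar\Delta_G(\gamma)\subset\mathbb T^n$ be the set of phase vectors whose geodesic distance across every edge is at most $\gamma$. Thus $\bar\Delta_G(\pi)=\mathbb T^n$. In Section 2 phases are real numbers. In Section 3, distances between phases are geodesic.

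We use one external result. A solution of (2) in $\bar\Delta_G(\gamma)$ with $\gamma<\pi/2$ is locally exponentially stable for (1), modulo rotations [1, SI, Lemma 1 and Lemma 2, statement 2].

Finally, write $x_+=\max(x,0)$ and define the strictly increasing function

$$
\Theta_k(c)=k\arcsin c-2(k-1)\arctan(c/2),\qquad c\in[0,1].
$$

## 2 Mathematical Analysis of Synchronization

### 2.1 A Covering Argument

Fix $\Gamma\in[\pi/2,\pi)$ with $\sin\Gamma>s$. Define the truncated coupling by $\sigma(y)=\sin y$ for $|y|\le\Gamma$ and $\sigma(y)=\operatorname{sign}(y)\sin\Gamma$ otherwise. It has the sign of $y$, satisfies $|\sigma(y)|\le|y|$, and is at least $\sin\Gamma$ for $y\ge\pi/2$. Hence

$$
\sigma(y)>x\quad\text{if}\quad
\begin{cases}x\le0\text{ and }y>x,\ \text{ or}\\ 0<x<\sin\Gamma\text{ and }y>\arcsin x.\end{cases} \tag{4}
$$

**Lemma 1 (Truncated equations).** *The equations*

$$
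\omega_i=\sum\nolimits_j a_{ij}\,\sigma(\theta_i-\theta_j),\qquad i\in\mathcal V, \tag{5}
$$

*have a solution $\theta^*\in\mathbb R^n$ with the following property. If $|\theta^*_i-\theta^*_j|<\Gamma$ on all edges, then $\theta^*$ solves (2) and is a local minimum of $E$.*

**Proof.** Consider

$$
\tilde E(\theta)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\int_0^{\theta_i-\theta_j}\bigl(\sigma(y)-(\delta_i-\delta_j)\bigr)\,dy .
$$

Since $\sin\Gamma>s$, each summand is bounded below and tends to infinity with $|\theta_i-\theta_j|$. The graph is connected, so $\tilde E$ has a minimizer, and this minimizer solves (5). Moreover, $\tilde E=E$ on the open set where all edge differences are less than $\Gamma$ in absolute value. ∎

Two functions $q\le p$ on $[0,h]$ divide the strip $[0,h]\times\mathbb R$, with points $z=(d,\vartheta)$, into three parts. These are the *upper part* $\vartheta>p(d)$, the *wedge* $q(d)\le\vartheta\le p(d)$, and the *lower part* $\vartheta<q(d)$.

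**Definition 1.** A *certificate* for $(p,q)$ is a pair of functions $\varphi,\psi$ on the strip such that:

(i) $\varphi\ge\psi$ in the wedge and $\varphi=\psi$ outside it; and

(ii) whenever $|d-d'|\le s$, the symmetric quantity

$$
J(z,z')=\sigma(\vartheta-\vartheta')\bigl(\varphi(z)-\varphi(z')\bigr)-(d-d')\bigl(\psi(z)-\psi(z')\bigr)
$$

is nonnegative, and it is positive if $z$ and $z'$ lie in different parts.

A certificate involves no graph. The next lemma transfers it to every network, at the cost of one wedge width per generator.

**Lemma 2 (Covering by generators).** *If $(p,q)$ has a certificate, then every solution of (5) satisfies, for all $i,j\in\mathcal V$,*

$$
\theta_i-\theta_j\le q(\delta_i)-p(\delta_j)+\sum_{g\in\mathcal G}\bigl(p(\delta_g)-q(\delta_g)\bigr). \tag{6}
$$

**Proof.** Let $I_g=[\theta_g-p(\delta_g),\,\theta_g-q(\delta_g)]$. We claim that every $c$ with

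$$
\theta_j-p(\delta_j)\le c\le\theta_i-q(\delta_i)
$$

lies in $I_g$ for some generator $g$. Comparing lengths then gives (6), which is trivial if there is no such $c$.

Suppose that the claim fails for some $c$, and put $z_l=(\delta_l,\theta_l-c)$ for $l\in\mathcal V$. Then no generator lies in the wedge. Multiply (5) by $\varphi(z_l)$, multiply the equations $\omega=L\delta$ by $\psi(z_l)$, subtract, and sum over the nodes:

$$
\sum_{\{l,m\}\in\mathcal E}a_{lm}J(z_l,z_m)=\sum_{l\in\mathcal V}\omega_l\bigl(\varphi(z_l)-\psi(z_l)\bigr)\le0 .
$$

By (ii), no edge joins different parts, so all the points $z_l$ lie in the same part. This part is not the wedge, because there is a generator. It is not the upper part, because $\theta_j-c\le p(\delta_j)$. It is not the lower part, because $\theta_i-c\ge q(\delta_i)$. This is a contradiction. ∎

### 2.2 Synchronization Assessment for Arbitrary Networks

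**Theorem 1 (Size-independent sync condition).** *Consider the model (1) on any connected weighted graph, with $\varepsilon$ and $\rho$ as in (3). Assume $\varepsilon\le1$ and $\rho+4s\le\pi$. Then:*

1) **Existence:** *equation (2) has a solution $\theta^*$ that is a local minimum of $E$;*
2) **Accuracy:** $|(\theta_i^*-\theta_j^*)-(\delta_i-\delta_j)|\le\rho$ *for all $i,j$, so that $\theta^*\in\bar\Delta_G(s+\rho)$; and*
3) **Stability:** *if $s+\rho<\pi/2$, then $\theta^*$ is locally exponentially stable modulo rotations.*

**Proof.** The hypothesis $\varepsilon\le1$ gives $s\le1/2$ and $sh\le\sqrt{1-4s^2}$. Put

$$
\kappa=s(1+s^2)/3,\qquad \Gamma=\pi-5s/2 .
$$

Since $(1+s^2)^2(1-4s^2)\le1$, we have $2\kappa h\le2/3$. We also use

$$
\arcsin u\le u(1+u^2/3)\qquad\text{for }0\le u\le\sqrt3/2 .
$$

This holds because $(\arcsin u-u)/u^3$ is increasing and is below $0.28$ at the endpoint. It gives $\arcsin(\sqrt3s)<5s/2<\pi/2$, and so $\sqrt3s<\sin\Gamma$.

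*A scalar inequality.* We claim that

$$
\mu\ge\tfrac1{\sqrt3},\quad x\le s,\quad x\le\mu y_0-\tfrac\kappa2y_0^2,\quad y>y_0\qquad\Longrightarrow\qquad \mu\,\sigma(y)>x. \tag{7}
$$

We have $y_0\ge x/\mu$, so (4) settles the case $x\le0$. If $x>0$, then $x/\mu\le\sqrt3s$, and $\alpha=\arcsin(x/\mu)$ satisfies $\mu\alpha\le x(1+s^2)\le3\kappa$. If we had $0<y_0<\alpha$, then

$$
\mu\sin y_0\ge\mu y_0-\tfrac\mu6y_0^3\ge\mu y_0-\tfrac\kappa2y_0^2\ge x=\mu\sin\alpha,
$$

which is impossible. Hence $y>y_0\ge\alpha$, and (4) applies again.

*The certificate.* Let $P(\vartheta)=\vartheta-\kappa\vartheta^2/2$ and $Q(\vartheta)=\vartheta+\kappa\vartheta^2/2$, with inverses

$$
p(d)=\frac{1-\sqrt{1-2\kappa d}}\kappa,\qquad q(d)=\frac{\sqrt{1+2\kappa d}-1}\kappa,\qquad d\in[0,h].
$$

Then $q(d)\le d\le p(d)$ and $p'\ge1$. Every point of the wedge satisfies

$$
\vartheta\ge0,\qquad 1-\kappa\vartheta\ge1/\sqrt3,\qquad P(\vartheta)\le d\le Q(\vartheta).
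$$

Define $(\varphi,\psi)$ to be $(1,1)$ in the upper part, $(\kappa\vartheta,0)$ in the wedge, and $(-1,-1)$ in the lower part. Property (i) is clear. Write $x=d-d'$ and $y=\vartheta-\vartheta'$. Within the upper or the lower part $J=0$, and within the wedge $J=\kappa y\,\sigma(y)\ge0$. Three cases remain.

- *$z$ upper, $z'$ in the wedge.* Here $J=\mu\sigma(y)-x$ with $\mu=1-\kappa\vartheta'$. For $y_0=p(d)-\vartheta'<y$ we have $x\le P(\vartheta'+y_0)-P(\vartheta')=\mu y_0-\kappa y_0^2/2$. So $J>0$ by (7).
- *$z$ in the wedge, $z'$ lower.* Here $J=\mu\sigma(y)-x$ with $\mu=1+\kappa\vartheta$. For $y_0=\vartheta-q(d')<y$ we have $x\le Q(\vartheta)-Q(\vartheta-y_0)=\mu y_0-\kappa y_0^2/2$. So $J>0$ by (7).
- *$z$ upper, $z'$ lower.* Here $J=2(\sigma(y)-x)$ and $y>p(d)-d'\ge x$. If $x\le0$, use (4). If $x>0$, then $p(d)-d'\ge p(x)$ because $p'\ge1$, and (7) applies with $\mu=1$ and $y_0=p(x)$.

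*The estimate.* The power series of $2-\sqrt{1-u}-\sqrt{1+u}$ is even, begins with $u^2/4$, and has nonnegative coefficients. Evaluation at $u=2/3$ therefore shows that this function is at most $u^2/4+u^4/9$ on $[0,2/3]$. Taking $u=2\kappa d$ gives

$$
p(d)-q(d)\le\kappa d^2\Bigl(1+\frac{16}9\kappa^2h^2\Bigr)=\frac{sd^2}3\Bigl(1+s^2+\frac{16}{81}(1+s^2)^3s^2h^2\Bigr)\le\frac{sd^2}3\Bigl(1+\frac\varepsilon2\Bigr).
$$

Apply Lemma 2 to the solution $\theta^*$ of Lemma 1. Since $q(\delta_i)-p(\delta_j)\le\delta_i-\delta_j$, statement 2) follows. All edge differences are then at most $s+\rho\le\pi-3s<\Gamma$, which gives statement 1). Statement 3) follows from the result quoted in Section 1.1. ∎

### 2.3 An Exact Condition in Terms of the Total Spread

If only $h$ and $k$ are known, a different certificate gives the best possible bound. On a complete graph $h=s$.

**Theorem 2 (Sync condition from the spread).** *Consider the model (1) on any connected weighted graph with at most $k$ generators, and let $\gamma\in(0,\pi/2)$. If $h\le1$ and $\Theta_k(h)\le\gamma$, then (2) has a solution with all phases in an arc of length $\gamma$. This solution is a local minimum of $E$ and is locally exponentially stable modulo rotations.*

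**Proof.** Since $\Theta_k(h)\ge\arcsin h$, we have $s\le h<1$, and we may take $\Gamma=\pi/2$. Define

$$
q(d)=2\arctan(d/2),\qquad w(d)=d-q(d),\qquad p(d)=d+\lambda w(d),
$$

where $\lambda>0$ is chosen so that $p(h)=\arcsin h$. Here $w'(d)=d^2/(4+d^2)$, so $p$ is convex and $q$ is concave.

The ratio $(\arcsin d-d)/w(d)$ is increasing, because the ratio of derivatives $(4+d^2)\bigl((1-d^2)^{-1/2}-1\bigr)/d^2$ is increasing. Its value at $d=1$ is below $8$. Hence $\lambda<8$ and $p\ge\arcsin$ on $[0,h]$.

*Two tangent inequalities.* We claim that for $0\le t<d\le h$,

$$
\sin\bigl(q(d)-q(t)\bigr)\ge q'(d)(d-t),\qquad \sin\bigl(p(d)-p(t)\bigr)\ge p'(t)(d-t). \tag{8}
$$

With $d=2\tan a$ and $t=2\tan b$, the first inequality reduces to $\cos b\cos(a-b)\ge\cos a$, which holds.

For the second, fix $d$ and set $y=p(d)-p(t)$, $u=d-t$, and $\chi(t)=\sin y-p'(t)u$. Then $\chi(0)\ge0$ and $\chi(d)=0$. With all derivatives of $p$ taken at $t$,

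$$
\chi'=p'(1-\cos y)-p''u,\qquad \chi''=p''(2-\cos y)-p'^2\sin y-p'''u .
$$

Suppose that $\chi$ has a negative interior minimum. There $p'>\sin y/u$ and $1-\cos y=p''u/p'$, so $p'^2\sin y\ge p''(1+\cos y)$. Consequently,

$$
\chi''\le p''u\Bigl(\frac{2p''}{p'}-\frac1u-\frac{p'''}{p''}\Bigr).
$$

Now

$$
\frac{2p''}{p'}\le\frac{4\lambda t}{4+(1+\lambda)t^2}\le\frac{\lambda}{\sqrt{1+\lambda}}\le\frac83,\qquad \frac{p'''}{p''}=\frac1t-\frac{4t}{4+t^2}\ge\frac1t-1,\qquad \frac1u+\frac1t\ge4 .
$$

Thus $\chi''<0$, a contradiction. This proves (8).

*The certificate.* Define $(\varphi,\psi)$ to be $(1,1)$ in the upper part, $(0,-\lambda w'(d))$ in the wedge, and $(-\lambda,-\lambda)$ in the lower part. Property (i) holds. Within each part $J\ge0$, because $w'$ is increasing. With $y=\vartheta-\vartheta'$, the remaining cases are as follows.

- *$z$ upper, $z'$ in the wedge:* $J=\sigma(y)-p'(d')(d-d')$ and $y>p(d)-p(d')$.
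- *$z$ in the wedge, $z'$ lower:* $J/\lambda=\sigma(y)-q'(d)(d-d')$ and $y>q(d)-q(d')$.
- *$z$ upper, $z'$ lower:* $J/(1+\lambda)=\sigma(y)-(d-d')$ and $y>p(d)-d'$.

If $d\le d'$, the first line of (4) gives $J>0$. Here we use the convexity of $p$, the concavity of $q$, and $p(d)\ge d$, respectively.

If $d>d'$, the second line of (4) gives $J>0$. In the first two cases we use (8), noting that the increments of $p$ and $q$ are less than $\pi/2$. In the third we use $p(d)-d'\ge p(d-d')\ge\arcsin(d-d')$.

Since $q$ and $p-q$ are increasing and $p\ge0$, Lemma 2 yields

$$
\theta_i^*-\theta_j^*\le q(h)+k\bigl(p(h)-q(h)\bigr)=\Theta_k(h)\le\gamma
$$

for all $i,j$. Lemma 1 and Section 1.1 complete the proof. ∎

## 3 Construction of Extremal Networks

We build unweighted networks whose DC angles are prescribed and in which the phases of certain nodes are forced in every solution, including unstable and twisted ones.

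### 3.1 Blocks and Enforceable Points

Fix $\bar s\in(0,1)$, a positive integer multiple $\bar h$ of $\bar s$, and $\zeta\in(0,\bar s/7]$.

A *block* is a finite connected simple graph with unit weights, a root $r$, and *levels* $d_i\in[-\zeta,\bar h+6\zeta]$. We require that $d_r=\bar h+6\zeta$, that $|d_i-d_j|\le\bar s$ on edges, and that $\omega=Ld$ satisfies $\omega_i\le0$ for $i\ne r$. The *residual* of a phase vector at node $i$ is

$$
R_i=\sum\nolimits_j a_{ij}\bigl(\sin(\theta_i-\theta_j)-(d_i-d_j)\bigr).
$$

The residuals sum to zero, and they all vanish exactly at the solutions of (2). Each edge contributes at most $2$ in absolute value to the residual of each endpoint.

A *guard* on a pair $i,j$ is a node $w$ adjacent to exactly these two nodes, with *demand* $\ell=d_i+d_j-2d_w>0$. If $R_w=0$, then $\ell\le|e^{\mathrm i\theta_i}+e^{\mathrm i\theta_j}|$, and hence

$$
|\theta_i-\theta_j|\le\pi-\ell . \tag{9}
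$$

Using rotational symmetry, we normalize the phases in a block by $\theta_r=\bar h+\arcsin5\zeta+\arcsin\zeta$.

**Definition 2.** A point $(d,\vartheta)\in[0,\bar h]\times\mathbb R$ is *enforceable* if, for every $C\ge1$, there is a block with a *terminal* $v\ne r$ at level $d$ such that $\omega_v\le-C$ and

$$
R_i=0\ \text{ for all } i\notin\{r,v\}\quad\text{and}\quad|R_v|\le C\qquad\Longrightarrow\qquad|\theta_v-\vartheta|\le1/C .
$$

We call $C$ the *precision* of the block. For fixed $d$, the enforceable values of $\vartheta$ form a closed set.

**Lemma 3 (Initial point).** *The point $(\bar h,\bar h)$ is enforceable.*

**Proof.** Take a clique on nodes $1,\dots,m$ at level $\bar h+\zeta$. Join each of them to the root and to a terminal $v$ at level $\bar h$. Put a guard at level $\bar h-\zeta$ on each consecutive pair of the sequence $r,1,\dots,m,v$. The first guard has demand $9\zeta$, the last has demand $3\zeta$, and the others have demand $4\zeta$. This is a block, with $\omega_j=0$ on the clique and $\omega_v=-(m-1)\zeta$.

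Fix $C$, assume the hypothesis of Definition 2, and let $m\to\infty$. Write $\sum_{j=1}^me^{\mathrm i\theta_j}=Ze^{\mathrm i\Psi}$ with $Z\ge0$. Since $|R_r|=|R_v|\le C$, we have

$$
Z\sin(\theta_r-\Psi)=5\zeta m+O(1),\qquad Z\sin(\Psi-\theta_v)=\zeta m+O(1),\qquad Z\sin(\theta_j-\Psi)=O(1),
$$

uniformly in $j$. The first relation gives $Z\ge4\zeta m$ for large $m$. By the third, each $\theta_j$ is within $O(1/m)$ of $\Psi$ or of $\Psi+\pi$.

By (9), the same alternative holds for all $j$, and by the definition of $\Psi$ it is the former. Thus $Z/m\to1$, so $\sin(\theta_r-\Psi)\to5\zeta$ and $\sin(\Psi-\theta_v)\to\zeta$. The first and last guards exclude the obtuse solutions, because $\arcsin5\zeta<9\zeta$ and $\arcsin\zeta<3\zeta$. Hence $\theta_v\to\bar h$, uniformly over the admissible phase vectors. ∎

**Lemma 4 (Adding one node).** *Let $\eta=\zeta/10$. Let $(d_l,\vartheta_l)$, $l=0,1,\dots$, be finitely many enforceable points, with weights $b_0=1$ and $b_l\ge0$. Let $(d,\vartheta)\in[0,\bar h]\times\mathbb R$ satisfy $|d_l-d|\le\bar s$ for all $l$. Assume that each of $|d_0-d|$, $|\vartheta_0-\vartheta|$, and $\sum_{l\ge1}b_l$ is at most $\eta$, and that*

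$$
\sum\nolimits_l b_l\sin(\vartheta_l-\vartheta)=\sum\nolimits_l b_l(d_l-d)=:\ell>0 .
$$

*Then $(d,\vartheta)$ is enforceable.*

**Proof.** For $m\ge4$ and each $l$, take $\lfloor mb_l\rfloor$ copies of a block enforcing the $l$th point with precision $m$. Identify all their roots, and join all their terminals to a new terminal $v$ at level $d$. Put a guard at level $d-\zeta$ on $v$ and one old terminal of type $0$. Its demand exceeds $\zeta$.

Each old terminal gains at most two edges, so it remains a load and the new graph is a block. Also $\omega_v=-m\ell+O(1)$.

Fix $C$ and assume the hypothesis of Definition 2. The residual of an old terminal within its own copy is at most $4$ in absolute value, so its phase is within $1/m$ of $\vartheta_l$. Divide $R_v$ by $m$ and let $m\to\infty$. Every limit point $x$ of $\theta_v$ satisfies

$$
\sum\nolimits_l b_l\sin(\vartheta_l-x)=\ell,\qquad |x-\vartheta_0|\le\pi-\zeta,
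$$

where the inequality comes from (9).

The equation gives $|\sin(\vartheta_0-x)|\le3\eta$, so $x$ is within $5\eta$ of $\vartheta_0$ or of $\vartheta_0+\pi$. The inequality excludes the latter. On the arc $|x-\vartheta_0|\le5\eta$, the left side of the equation has derivative at most $-\cos5\eta+\eta<0$. This arc contains $\vartheta$, so $x=\vartheta$. Hence the block has precision $C$ for large $m$. ∎

**Lemma 5 (Elementary moves).** *Let $(d,\vartheta)$ be enforceable.*

1) **Descent:** *the point $(d-t,\vartheta-t)$ is enforceable for $0\le t\le d$.*
2) **Raising and lowering:** *let $(d_\pm,\vartheta_\pm)$ be enforceable with $0<\pm(d_\pm-d)\le\bar s$, and put*
$$S_\pm=\frac{\sin(\vartheta_\pm-\vartheta)}{d_\pm-d}.$$
*If $S_+>S_-$, then $(d,\vartheta+t)$ is enforceable for all small $t>0$. If $S_+<S_-$ or $S_+<1$, then $(d,\vartheta-t)$ is enforceable for all small $t>0$. In the case $S_+<1$, the point $(d_-,\vartheta_-)$ is not needed.*

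**Proof.** *Statement 1):* For small $u>0$, Lemma 4 with a single point leads from $(d,\vartheta)$ to $(d-u,\vartheta-\arcsin u)$. Take $m$ such steps with $u=t/m$, let $m\to\infty$, and use closedness.

*Statement 2):* For $\nu\in[0,1)$, let $\beta_+=1/(d_+-d)$ and $\beta_-=\nu/(d-d_-)$, so that $\sum_\pm\beta_\pm(d_\pm-d)=1-\nu$. Define

$$
F(x)=\sum\nolimits_\pm\beta_\pm\sin(\vartheta_\pm-x)-(1-\nu).
$$

Then $F(\vartheta)=S_+-1-\nu(S_--1)$. Taking $\nu$ close to $1$, or $\nu=0$ when $S_+<1$, gives $F(\vartheta)$ the sign of the desired move.

For small $t$ of this sign, apply Lemma 4 to the target $(d,\vartheta+t)$, with $(d,\vartheta)$ as point $0$ and with $b_\pm=\beta_\pm\sin t/F(\vartheta+t)$. Both sides of the required identity equal $(1-\nu)\sin t/F(\vartheta+t)>0$. ∎

### 3.2 The Range of a Single Generator

**Lemma 6 (Extremal phases at level zero).**

1) *Let $\bar h\ge2\bar s$ and $0<\kappa<1/\bar h$, and put $s_0=\bar s(1-\kappa\bar h)$. If*
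$$\kappa\bar s^2/2<s_0-\sin s_0, \tag{10}$$
*then both points $\bigl(0,\pm\kappa(\bar h-\bar s)^2/2\bigr)$ are enforceable.*
2) *If $\bar h=\bar s$, then $(0,\bar s-\arcsin\bar s)$ and $(0,\bar s-2\arctan(\bar s/2))$ are enforceable.*

**Proof.** We deform the profile $f_0(d)=d$ through profiles $f_\tau$, $\tau\in[0,1]$, that are continuous and monotone in $\tau$ and satisfy $f_\tau(\bar h)=\bar h$. Fix a fine grid in $[0,\bar h]$ whose mesh $\xi$ divides $\bar s$. Call $\tau$ *good* if $(d,f_\tau(d))$ is enforceable at all grid points.

The value $\tau=0$ is good by Lemma 3 and descent, and the good values form a closed set. To reach $\tau=1$, it suffices to show that all values slightly above a good one are good.

*Raising a profile.* Suppose that $f'_\tau(d)$ is jointly continuous, is nonincreasing in $\tau$, and equals $1$ for $d\le d_*$. Here $d_*\in(0,\bar h)$ is a rational multiple of $\bar s$, which we include in the grid. Suppose also that

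$$
\sin\bigl(f_\tau(d)-f_\tau(d-u)\bigr)<u\,f'_\tau(d),\qquad u=\min(d,\bar s), \tag{11}
$$

for all $\tau$ and all $d\in[d_*,\bar h]$.

At a grid point $d\in[d_*,\bar h)$, use the points of the profile at $d_+=d+\xi$ and $d_-=d-u$. As $\xi\to0$, $S_+$ tends to $f'_\tau(d)$ uniformly. By (11) and compactness, $S_+>S_-$ for all such $d$ and all $\tau$ once the grid is fine enough. These points can therefore be raised, and the points below $d_*$ follow by descent. So $(0,f_1(0))$ is enforceable.

*Statement 1), positive sign.* Take $d_*=\bar s$ and $f'_\tau(d)=1-\tau\kappa(d-\bar s)_+$. For $d\ge\bar s$, the increment $y=f_\tau(d)-f_\tau(d-\bar s)$ satisfies

$$
s_0\le y\le\bar sf'_\tau(d)+\kappa\bar s^2/2 .
$$

Since $y-\sin y$ is increasing, (10) implies (11). Finally, $f_1(0)=\kappa(\bar h-\bar s)^2/2$.

*Statement 1), negative sign.* Take $f_\tau(d)=d-\tfrac{\tau\kappa}2\bigl((\bar h-\bar s)^2-d^2\bigr)_+$. Only the grid points $d<\bar h-\bar s$ move. For these, $y=f_\tau(d+\bar s)-f_\tau(d)$ satisfies

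$$
\bar s\le y\le\bar s(1+\tau\kappa d)+\kappa\bar s^2/2 .
$$

With $d_+=d+\bar s$, inequality (10) gives $S_+<1+\tau\kappa d$, with a uniform gap. At $d=0$ this says $S_+<1$. At $d>0$ take $d_-=d-\xi$. Then $S_-\to1+\tau\kappa d$ uniformly as $\xi\to0$, so $S_+<S_-$ on a fine grid. All moving points can thus be lowered.

*Statement 2), first point.* Start from $(0,0)$ and use $(d_+,\vartheta_+)=(\bar s,\bar s)$. We have $S_+<1$ at $(0,\vartheta)$ whenever $\bar s-\arcsin\bar s<\vartheta\le0$. Lowering and closedness give the claim.

*Statement 2), second point.* Take

$$
f'_\tau(d)=\bigl(1+\tau^2(d-d_*)_+^2/4\bigr)^{-1}.
$$

For $\tau=0$, (11) is clear. For $\tau>0$ and $d\ge d_*$, put $\alpha=\frac2\tau\arctan\frac{\tau(d-d_*)}2$. Then $f_\tau(d)-f_\tau(0)=d_*+\alpha$, and

$$
f'_\tau(d)=\cos^2(\tau\alpha/2)\ge\cos\alpha,\qquad (d-d_*)f'_\tau(d)=\frac{\sin\tau\alpha}\tau\ge\sin\alpha .
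$$

Hence $\sin(d_*+\alpha)<\sin\alpha+d_*\cos\alpha\le d\,f'_\tau(d)$, which is (11). As $d_*\to0$ we have $f_1(0)\to\bar s-2\arctan(\bar s/2)$, and closedness completes the proof. ∎

### 3.3 Sharpness of the Sync Conditions

**Theorem 3 (Extremal networks).**

1) **Sharpness of Theorem 1:** *Let $\gamma\in(0,\pi]$ and $T>3\gamma$. There is $D_0$ such that, for all integers $k\ge1$ and $D\ge D_0$, some unweighted network with exactly $k$ generators satisfies*
$$s\le\bar s:=\bigl(T/(kD^2)\bigr)^{1/3},\qquad h\le D\bar s,\qquad\text{and hence}\quad sH\le T,$$
*and has no synchronized solution in $\bar\Delta_G(\gamma)$. For $\gamma=\pi$ it has no synchronized solution at all.*
2) **Sharpness of Theorem 2:** *Let $\gamma\in(0,\pi/2)$, $k\ge1$, and $c\in(0,1]$ with $\Theta_k(c)>\gamma$. Some unweighted network with exactly $k$ generators and $h\le c$ has no synchronized solution in $\bar\Delta_G(\gamma)$.*

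**Proof.** *Chaining.* Form a *cell* by identifying the roots of two blocks of precision $C\ge2$ that enforce points $(d,\vartheta)$ and $(d',\vartheta')$. Call $\vartheta'-\vartheta$ its *advance*. Chain $k$ cells by identifying the second terminal of each with the first terminal of the next, these terminals having level $0$. Finally, connect the two end terminals by an edge or by a guard.

Set $\omega=Ld$ on the resulting graph. Its generators are exactly the $k$ roots. Its DC angles are the levels up to a shift, so $s\le\bar s$ and $h\le\bar h+7\zeta$.

Consider any solution of (2). The residual of the first end terminal within its own block is at most $2$ in absolute value. Residuals sum to zero in each block and cancel at each identified node. Hence the same bound holds at the terminal of each of the $2k$ blocks. By Definition 2, the phase difference between the end terminals is within $2k/C$ of the total advance.

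*Statement 1):* If $\gamma<\pi$, choose $t$ with $\gamma<t<\min(\pi,T/3)$. If $\gamma=\pi$, let $t=\pi$. Put

$$
\bar h=(D-1)\bar s,\qquad \zeta=\bar s/7,\qquad \kappa=\frac{t}{k(\bar h-\bar s)^2}=\bar s\,\frac tT\,\frac{D^2}{(D-2)^2}.
$$

As $D\to\infty$, uniformly in $k$, we have $\bar s\to0$, $\kappa\bar h=O(D^{-1/3})$, and $\kappa/\bar s\to t/T<1/3$. Thus $s_0-\sin s_0=(1/6+o(1))\bar s^3$, and (10) holds for all $D$ beyond some $D_0(\gamma,T)$.

Lemma 6 provides cells with both terminals at level $0$ and advance $t/k$, so the total advance is $t$. If $\gamma<\pi$, join the end terminals by an edge. For large $C$, the angle across this edge exceeds $\gamma$ in every solution. If $\gamma=\pi$, put a guard at level $-\zeta$ on the end terminals. For $C>k/\zeta$, any solution would contradict (9).

*Statement 2):* Choose $\bar s<c$ with $\gamma<\Theta_k(\bar s)<\pi$. Let $\bar h=\bar s$ and $7\zeta\le\min(\bar s,c-\bar s)$. Use $k-1$ cells made from the two points in statement 2) of Lemma 6, followed by one cell made from $(0,\bar s-\arcsin\bar s)$ and $(\bar s,\bar s)$. The total advance is

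$$
(k-1)\bigl(\arcsin\bar s-2\arctan(\bar s/2)\bigr)+\arcsin\bar s=\Theta_k(\bar s).
$$

Join the end terminals by an edge and take $C$ large. ∎

**Corollary 1 (Optimal constants in the linear test).**

1) *For each $\gamma\in(0,\pi]$, we have $kD^2\,c_\gamma(k,D)^3\to3\gamma$ as $D\to\infty$, uniformly in $k\ge1$.*
2) *For each $\gamma\in(0,\pi/2)$ and $k\ge1$, we have $c_\gamma(k,1)=\Theta_k^{-1}(\gamma)$.*

**Proof.** *Lower bounds.* If the diameter is at most $D$, then $h\le Ds$. Let $T<3\gamma$ and suppose $kD^2s^3\le T$. Then $sH\le T$, and both $s$ and $\varepsilon$ are $O(D^{-2/3})$. For large $D$ we get $\varepsilon\le1$ and $\rho+4s<\gamma$, so Theorem 1 applies. For $D=1$ we have $h=s$, and Theorem 2 applies.

*Upper bounds.* Suppose that a network has no solution in the compact set $\bar\Delta_G(\gamma)$. This remains true if we keep $\omega$ and add edges of sufficiently small weight. The value of $s$ depends continuously on the new weights, and the generators are unchanged.

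For statement 2), complete the graph of Theorem 3, statement 2), with such edges. The new value of $s$ is at most $c+o(1)$ as their weights tend to zero. Now let $c\downarrow\Theta_k^{-1}(\gamma)$.

For statement 1), take the network of Theorem 3, statement 1). Attach to one root a pendant path of $D$ edges whose levels descend in steps of $\bar s$, and again set $\omega=Ld$. This adds no generator, and every solution of the new network restricts to a solution of the old one.

Next add weak edges between all nonadjacent nodes whose levels differ by at most $\bar s$. The path divides the range of levels into $D$ closed intervals, and the nodes with levels in any one interval form a clique. The diameter is therefore at most $D$, while $s\le\bar s+o(1)$. Hence $c_\gamma(k,D)\le(T/(kD^2))^{1/3}$ for every $T>3\gamma$, every $k$, and all $D\ge D_0(\gamma,T)$. ∎
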